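# Backflow: A Dimension Law for Separability in Slicing Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A slicing adversarial network (SAN) projects features onto the direction of their mean difference. Its theory requires *separability*: along that direction, optimal transport must move all mass the same way. This paper asks whether one feature map can be separable, even approximately, for every pair of distributions. We measure failure by the *backflow* $\beta$, the worst ratio of backward to forward transport cost. For every Hilbert-valued feature map we prove that $\beta=((\kappa-1)/(\kappa+1))^2$, where $\kappa$ is the worst ratio of the max-sliced Wasserstein distance to the mean discrepancy. We then derive a sharp law for a last layer normalized in $\ell^p$, $2\le p<\infty$. Let $X$ be a compact metrizable space and $0<\tau\le1$. Some continuous injective feature map on $X$ has its sliced distance bounded by a multiple of the $\tau$-th power of its mean discrepancy if and only if $\tau\dim X<p$. Hence, with Euclidean normalization, the least possible backflow is $0$ in dimension one and takes the maximal value $1$ in every higher dimension. Normalizing in $\ell^p$ with $p>\dim X$ removes this obstruction.

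## 1 Introduction

The discriminator of a generative adversarial network (GAN) can be written as $f=\langle\omega,h\rangle$, with a feature map $h$ and a unit direction $\omega$. Takida et al. (2024) proposed three conditions under which such a discriminator measures a distance: *direction optimality*, *injectivity*, and *separability*. Their model, SAN, enforces the first through its objective, and architectures can promote the second. They examined the third empirically and left its theory open.

Separability differs from injectivity in that it depends on the pair of distributions being compared. That pair changes at every generator update, while $h$ is held fixed. We therefore study the worst case over pairs, and we allow the condition to hold only approximately.

**Definition 1.1 (Backflow).** Suppose $\mathbb E_\mu[f]>\mathbb E_\nu[f]$. In the monotone transport from $f_\sharp\nu$ to $f_\sharp\mu$, let $T^+$ and $T^-$ be the costs of the rightward and leftward moves. The *backflow* of $f$ for this pair is $T^-/T^+\in[0,1)$. The backflow $\beta(h)$ of a feature map is the supremum of this ratio over pairs with different feature means, where $f$ uses the optimal direction of the pair.

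Thus $\beta(h)=0$ means that $h$ is separable for every pair. At the other extreme, $\beta(h)=1$ means that the two flows can cancel almost completely, so that the loss registers an arbitrarily small fraction of the transport along its own direction.

**Question 1.2.** *How small can the backflow of an injective feature map be?*

We formulate a quantitative version in Sec. 3. In Sec. 4, we show that the single optimal direction controls, in the worst case, the maximum over all directions. This leads to the dimension law in Sec. 5, summarized in Table 1. Sec. 6 constructs the feature maps that attain it. Sec. 7 applies the results to the difference between Wasserstein and logistic discriminators observed by Takida et al.

**Table 1.** What an injective feature map can achieve on a compact space of covering dimension $d$. The exponent $\tau\in(0,1]$ is that of Question 3.1.

| Normalization | Dimension | Backflow | Attainable exponents |
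|---|---|---|---|
| $\ell^2$ (SAN) | $d\le1$ | $0$ for some $h$ | all |
| $\ell^2$ (SAN) | $d\ge2$ | $1$ for every $h$ | $\tau<2/d$ |
| $\ell^p$, $p>2$ | $d<p$ | $<1$ for some $h$ | all |
| $\ell^p$, $p>2$ | $d\ge p$ | $1$ for every $h$ | $\tau<p/d$ |

## 2 Preliminaries

### 2.1 Notations

The sample space $X$ is compact and metrizable, with at least two points. Its covering dimension is $\dim X$, which equals $d$ for a $d$-dimensional cube or manifold.

Let $\mathcal M$ be the space of finite signed Borel measures of total mass zero. Let $\mathcal M_1=\{\sigma\in\mathcal M:|\sigma|(X)\le2\}$, which is the set of differences $\mu-\nu$ of probability measures. We write $\sigma(f)=\int f\,d\sigma$. For $f\in C(X)$,
$$\operatorname{osc}f:=\max f-\min f=\max_{\sigma\in\mathcal M_1}\sigma(f).$$
The letter $\phi$ always denotes a 1-Lipschitz function on $\mathbb R$.

Fix $2\le p<\infty$ and $q=p/(p-1)$. A *feature map* is a nonconstant continuous map $h:X\to\ell^q$. We put $f_\omega=\langle\omega,h\rangle$ for $\omega\in\ell^p$, and $d_h(\sigma)=\int h\,d\sigma$. The case $p=2$ covers finite-width networks and the feature maps of continuous kernels.

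### 2.2 Transport Along a Slice

For bounded Borel $f$ and $\sigma=\mu-\nu$, the costs in Definition 1.1 are
$$T^\pm(f;\sigma)=\int_{\mathbb R}\big(\sigma\{f>\xi\}\big)_\pm\,d\xi .$$
We use this formula for all $\sigma\in\mathcal M$. We have $T^+-T^-=\sigma(f)$, while $W(f;\sigma):=T^++T^-$ is the Wasserstein-1 distance between $f_\sharp\mu$ and $f_\sharp\nu$. The identity $\sigma(\phi\circ f)=\int\phi'(\xi)\,\sigma\{f>\xi\}\,d\xi$ gives
$$W(f;\sigma)=\max_\phi\sigma(\phi\circ f).\tag{1}$$
Consequently $W(af+c;\sigma)=|a|\,W(f;\sigma)$, and
$$|W(f;\sigma)-W(g;\sigma)|\le\inf_{c\in\mathbb R}\int|f-g-c|\,d|\sigma| .\tag{2}$$
For $\sigma\in\mathcal M_1$ and continuous $f,g$, the right side is at most $\operatorname{osc}(f-g)$.

## 3 Formulation of Question 1.2

If $d_h(\sigma)\neq0$, a unique unit vector $\omega^*\in\ell^p$ maximizes $\sigma(f_\omega)$. This is the *optimal direction*. We compare three quantities:
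$$\mathrm{FM}^*_h(\sigma)=\|d_h(\sigma)\|_q,\qquad S_h(\sigma)=W(f_{\omega^*};\sigma),\qquad M_h(\sigma)=\sup_{\|\omega\|_p\le1}W(f_\omega;\sigma).$$
They satisfy $\mathrm{FM}^*_h\le S_h\le M_h$. Statements about $S_h$ refer only to $\sigma$ with $d_h(\sigma)\ne0$.

For $p=2$, the first and third are the functional mean divergence and the max-ASW of Takida et al. In kernel language, they are the maximum mean discrepancy (MMD) and the kernel max-sliced Wasserstein distance.

Let $\kappa(h)$ be the least $K$ with $M_h\le K\,\mathrm{FM}^*_h$, and put $\kappa(h)=\infty$ if there is none. Since $S_h=T^++T^-$ and $\mathrm{FM}^*_h=T^+-T^-$, the corresponding constant for $S_h$ is
$$\kappa^*(h):=\sup_\sigma\frac{S_h(\sigma)}{\mathrm{FM}^*_h(\sigma)}=\frac{1+\beta(h)}{1-\beta(h)}.\tag{3}$$
Whether $\beta(h)<1$ is possible is therefore the case $\tau=1$ of the following question.

**Question 3.1.** *For which $\tau\in(0,1]$ are there an injective feature map $h$ and a constant $C$ with $S_h\le C(\mathrm{FM}^*_h)^\tau$ on $\mathcal M_1$?*

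The worst case does not require unusual data. It is approached arbitrarily close to any fixed target of full support.

**Proposition 3.2 (Backflow is local).** *Let $\mu_0$ have full support and let $b<\beta(h)$. There is a bounded Borel function $g$ with $\mu_0(g)=0$ such that, for all small $s>0$, the pair $\mu_0$, $\mu_s=(1-sg)\mu_0$ has backflow greater than $b$ along its optimal direction.*

All proofs are in Appx. A.

## 4 From the Optimal Direction to All Directions

### 4.1 Strategy for Answering Question 3.1

The quantity $S_h$ is hard to bound from below, because its direction moves with $\sigma$. In contrast, $M_h$ is a seminorm and can be tested with any direction we like. We therefore reduce $S_h$ to $M_h$.

No such reduction holds pair by pair. Take $h(x)=x$ in the Euclidean plane, $\nu=\delta_0$, and $\mu$ uniform on $(\varepsilon,\pm1)$. This pair is separable and $S_h=\mathrm{FM}_h^*=\varepsilon$, yet $M_h\ge1$. We show that a large value of $M_h$ at one pair forces a large value of $S_h$ at another.

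### 4.2 An Exact Identity for Euclidean Normalization

**Theorem 4.1 (Backflow identity).** *Let $p=2$. Every feature map satisfies*
$$\kappa^*=\frac12\Big(\kappa+\frac1\kappa\Big),\qquad\text{equivalently}\qquad\beta=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,$$
*where $\kappa=\infty$ corresponds to $\beta=1$.*

The key idea is to split a discriminator into the part on which $\phi$ increases and the part on which it decreases. Both constants are determined by the largest angle between two such parts.

**Corollary 4.2.** *For $p=2$, the following are equivalent.*

1. *$\beta(h)=0$.*
2. *$M_h=\mathrm{FM}^*_h$ for all pairs.*
3. *Every finite subset of $h(X)$ is the vertex set of a nondegenerate simplex with no obtuse dihedral angle.*

*If $h$ takes more than $D+1$ values and they all lie in $\mathbb R^D$, then $\beta(h)=1$.*

For example, one-hot features have $\beta=0$. If $h(X)$ consists of the vertices of a triangle with an obtuse angle $\vartheta$, the proof gives $\kappa=\tan(\vartheta/2)$ and $\kappa^*=1/\sin\vartheta$.

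### 4.3 Comparison at Every Scale

Exponents $\tau<1$ require a finer statement, which holds beyond the Hilbert setting. A *critic class* is a compact, convex, symmetric set $\mathcal F\subset C(X)$ containing a nonconstant function. Put $\mathrm{IPM}(\sigma)=\max_{f\in\mathcal F}\sigma(f)$, and call $f\in\mathcal F$ *optimal* for $\sigma$ if $\sigma(f)=\mathrm{IPM}(\sigma)>0$. For $t>0$, define
$$\Phi(t)=\sup\{W(f;\sigma):\ \sigma\in\mathcal M_1,\ \mathrm{IPM}(\sigma)\le t,\ f\in\mathcal F\}.$$
Let $\Phi^*(t)$ be the same supremum with $f$ required to be optimal for $\sigma$.

The set $\mathcal F_h=\{f_\omega:\|\omega\|_p\le1\}$ is a critic class, by the Arzelà–Ascoli theorem and weak compactness of the ball. For this class, $\Phi(t)$ and $\Phi^*(t)$ are the suprema of $M_h$ and $S_h$ subject to $\mathrm{FM}_h^*\le t$.

**Theorem 4.3 (Optimal critics suffice).** *For every critic class and every $t>0$,*
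$$\Phi^*(t)\le\Phi(t)\le24\,\Phi^*(t).$$

**Corollary 4.4.** *The optimal critics of $\mathcal F$ have backflow bounded away from $1$ if and only if there is $K<\infty$ such that $\phi\circ f\in K\mathcal F+\mathbb R$ for all $f\in\mathcal F$ and all $\phi$.*

## 5 Can One Feature Map Separate Every Pair?

The next proposition uses no smoothness of $h$ and no metric or reference measure on $X$.

**Proposition 5.1.** *Let $m\geq1$ be an integer with $\dim X\ge m$. For every injective feature map, the class $\mathcal F_h$ satisfies $\Phi^*(t)/t^{p/m}\to\infty$ as $t\to0$.*

Together with the construction in Sec. 6, it answers Question 3.1, including the endpoint.

**Theorem 5.2 (Dimension law).** *Let $2\le p<\infty$ and $0<\tau\le1$. The following are equivalent.*

- **(Optimal slice)** *Some injective feature map satisfies $S_h\le C(\mathrm{FM}^*_h)^\tau$ on $\mathcal M_1$ for some $C$.*
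- **(All slices)** *Some injective feature map satisfies $M_h\le C(\mathrm{FM}^*_h)^\tau$ on $\mathcal M_1$ for some $C$.*
- **(Dimension)** *$\tau\dim X<p$.*

The answer to Question 1.2 follows.

**Corollary 5.3.** *If $\dim X\ge p$, every injective feature map has $\beta=1$. If $\dim X<p$, some injective feature map has $\beta<1$. If $p=2$ and $\dim X\le1$, some injective feature map has $\beta=0$.*

Thus, already on a square and with unlimited width, injectivity and Euclidean direction optimality rule out every uniform approximate form of separability.

## 6 Feature Maps That Attain the Law

Fix $r\ge2$ with $\dim X<r<\infty$. Choose $\gamma$ and $\alpha$ with
$$\dim X<\gamma<r,\qquad0<\alpha<1-\gamma/r.$$
Luukkainen (1998) proved that every nonempty separable metrizable space has a compatible totally bounded metric whose Assouad dimension equals its covering dimension. Hence $X$ has a compatible metric $\rho$ of diameter less than one such that, for $0<\varepsilon\le R$,
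$$\text{every }\varepsilon\text{-separated subset of a ball of radius }R\text{ has at most }C(R/\varepsilon)^\gamma\text{ points.}\tag{4}$$
On a cube, the rescaled Euclidean metric will do.

For $j\ge0$, let $V_j$ be a maximal $2^{-j}$-separated set, so that $V_0=\{v_0\}$. Define partitions of unity by
$$\varphi_{j,v}(x)=\frac{(2-2^j\rho(x,v))_+}{\sum_{v'\in V_j}(2-2^j\rho(x,v'))_+},\qquad v\in V_j.$$
Let $E_j=\{(v,w)\in V_j\times V_{j+1}:\rho(v,w)<3\cdot2^{-j}\}$. Features are indexed by the disjoint union of the $E_j$. For $e=(v,w)\in E_j$ and $g\in C(X)$, set
$$h_e=2^{-\alpha j}\varphi_{j,v}\,\varphi_{j+1,w},\qquad\nabla g(e)=2^{\alpha j}\big(g(w)-g(v)\big).\tag{5}$$
This construction and the next lemma are adapted from the description of Besov spaces by hyperbolic fillings (Bourdon & Pajot, 2003; Bonk et al., 2014; Soto, 2016).

**Lemma 6.1.** *The map $h:X\to\ell^1$ is continuous and injective. Moreover:*

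1. *$g=g(v_0)+\langle\nabla g,h\rangle$ whenever $g\in C(X)$ and $\nabla g\in\ell^r$.*
2. *$\|\nabla f_\omega\|_r\le C\|\omega\|_r$ for all $\omega\in\ell^r$.*

Composition with $\phi$ does not increase any coordinate of $|\nabla g|$. This yields the required bounds.

**Proposition 6.2.** *If $\tau\dim X<p$, the map (5) with $r=p/\tau$ satisfies $M_h\le C(\mathrm{FM}^*_h)^\tau$ on $\mathcal M_1$. If $p=2$ and $\dim X\le1$, an orthogonal projection $\tilde h$ of the map (5) with $r=2$ is injective and satisfies $M_{\tilde h}=\mathrm{FM}^*_{\tilde h}$.*

## 7 Consequences for GAN Losses

Takida et al. observed that Wasserstein discriminators tend to violate separability, whereas those of saturating and non-saturating GANs tend to satisfy it. The latter two maximize the logistic objective
$$\mathbb E_{\mu_0}[\log\varsigma(f)]+\mathbb E_{\mu_s}[\log\varsigma(-f)],$$
where $\varsigma$ is the sigmoid and $\mu_s$ is the generated distribution.

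**Proposition 7.1.** *Let $\mathcal F$ be a critic class whose span is dense in $L^2(\mu_0)$. Let $g\ne0$ in $L^2(\mu_0)$ be bounded with $\mu_0(g)=0$, and put $\mu_s=(1-sg)\mu_0$. If $f_s$ maximizes the logistic objective over $\mathcal F$, then its backflow for $(\mu_0,\mu_s)$ tends to $0$ as $s\to0$.*

Take, for instance, the unit ball of the Gaussian kernel on $[0,1]^d$ with $d\ge2$, and any target of full support. By Corollary 5.3 and Proposition 3.2, for each $\varepsilon>0$ there is a path $\mu_s\to\mu_0$ along which the Wasserstein-optimal critic has backflow above $1-\varepsilon$. Along the same path and within the same class, the backflow of the logistic critic tends to zero. The contrast between the two losses therefore occurs even under exact optimization.

The hinge loss has no such guarantee. On a class bounded by one, its objective equals the Wasserstein objective minus two.

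## 8 Conclusion

We determined when separability can hold uniformly over pairs of distributions. For Euclidean normalization, its worst failure is an explicit function of the distortion between FM\* and max-ASW. Whether that failure can be kept below its maximal value, and which Hölder bounds survive otherwise, depends only on the covering dimension of the sample space and the norm of the last layer.

## Appendix A: Proofs

We begin with a lemma that reduces several statements to finitely supported measures, which are weakly dense in $\mathcal M_1$.

**Lemma A.1.** *The functions $\mathrm{FM}^*_h$ and $M_h$ are weakly continuous on $\mathcal M_1$. So is $S_h$ on the open subset where $d_h\ne0$.*

*Proof.* The functions $\phi\circ f_\omega$ with $\phi(0)=0$ and $\|\omega\|_p\le1$ are uniformly bounded and equicontinuous. Weak convergence $\sigma_n\to\sigma$ is therefore uniform over them, so $M_h(\sigma_n-\sigma)\to0$ by (1). Since $\mathrm{FM}_h^*\le M_h$ are seminorms, both are continuous.

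With $z=d_h(\sigma)\neq0$, the optimal direction has coordinates $\operatorname{sgn}(z_j)|z_j|^{q-1}/\|z\|_q^{q-1}$, and it depends continuously on $z$. By (2),
$$|S_h(\sigma_n)-S_h(\sigma)|\le M_h(\sigma_n-\sigma)+\operatorname{osc}f_{\omega_n^*-\omega^*}\to0.\qquad\square$$

### Proof of Proposition 3.2

The backflow along the optimal direction equals $(S_h-\mathrm{FM}_h^*)/(S_h+\mathrm{FM}_h^*)$. By Lemma A.1, it exceeds $b$ at some finitely supported $\sigma\in\mathcal M_1$. Replace each Dirac mass in $\sigma$ by the normalized restriction of $\mu_0$ to a small ball around it. The result is $g\mu_0\in\mathcal M_1$ with $g$ bounded, and its backflow still exceeds $b$ if the balls are small. Finally, $\mu_0-\mu_s=sg\mu_0$, and backflow is invariant under positive scaling of $\sigma$. $\square$

### Proof of Theorem 4.1

All three quantities in Sec. 3 depend on $\sigma$ only through $h_\sharp\sigma$. By Lemma A.1, $\kappa$ and $\kappa^*$ are the suprema of their values on the finite subsets of $X$ that have at least two points and on which $h$ is injective. The function $K\mapsto(K+1/K)/2$ is continuous and increasing on $[1,\infty]$. We may therefore assume that $X$ is finite and $h$ is injective.

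Let $H$ be the span of the vectors $h(x)-h(y)$. Projecting $\omega$ onto $H$ changes $f_\omega$ by a constant, so only directions in $H$ matter. The linear map $d_h:\mathcal M\to H$ is onto.

**Case 1: $d_h(\sigma_0)=0$ for some $\sigma_0\ne0$.** Choose a unit vector $\omega\in H$ with $f_\omega$ injective, by avoiding finitely many hyperplanes. Then $W(f_\omega;\sigma_0)>0$, so $\kappa=\infty$.

Choose $\sigma_1$ with $d_h(\sigma_1)=\omega$. For $t>0$, the measure $\sigma_0+t\sigma_1$ has optimal direction $\omega$ and $\mathrm{FM}_h^*=t$. As $t\to0$, its value of $S_h$ tends to $W(f_\omega;\sigma_0)>0$. Hence $\kappa^*=\infty$.

**Case 2: $d_h$ is bijective.** We work with functions modulo constants. Each function $g$ equals $f_{\omega_g}$ for a unique $\omega_g\in H$. Put
$$[g,g']=\langle\omega_g,\omega_{g'}\rangle,\qquad\|g\|=[g,g]^{1/2},\qquad\sigma_g=d_h^{-1}(\omega_g).$$
Every element of $\mathcal M$ is some $\sigma_g$. We have $\sigma_g(g')=[g,g']$ and $\mathrm{FM}^*_h(\sigma_g)=\|g\|$, and the optimal discriminator for $\sigma_g$ is $g/\|g\|$. By (1),
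$$\kappa=\sup_{g\ne0,\,\phi}\frac{\|\phi\circ g\|}{\|g\|},\qquad\kappa^*=\sup_{g\ne0,\,\phi}\frac{[g,\phi\circ g]}{\|g\|^2}.\tag{6}$$

Using superlevel sets, write $g=\sum_{i=1}^n a_i\mathbf 1_{A_i}$, where $a_i>0$ and $X\supsetneq A_1\supsetneq\dots\supsetneq A_n\ne\emptyset$. The functions $\phi\circ g$ are exactly the sums $\sum_i\epsilon_ia_i\mathbf 1_{A_i}$ with $\epsilon\in[-1,1]^n$. Both ratios in (6) are convex in $\epsilon$, so we may take $\epsilon_i=\pm1$. Then
$$g=u+v,\qquad\phi\circ g=u-v,$$
where $u$ collects the terms with $\epsilon_i=1$ and $v$ collects the others.

If $u$ or $v$ is zero, both ratios are at most $1$, and $\phi=\mathrm{id}$ attains this value. Otherwise call $(u,v)$ a *split*. The indicators of the chain are linearly independent modulo constants, so
$$c:=-\frac{[u,v]}{\|u\|\,\|v\|}\in(-1,1).$$
Multiplying $u$ and $v$ by arbitrary positive numbers gives another split with the same $c$. Write $a=\|u\|$, $b=\|v\|$, and $z=2ab/(a^2+b^2)\in(0,1]$. Taking suprema over these rescalings gives
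$$\sup_{a,b}\frac{\|u-v\|^2}{\|u+v\|^2}=\sup_z\frac{1+cz}{1-cz}=\frac{1+c_+}{1-c_+},$$
$$\sup_{a,b}\frac{[u+v,u-v]}{\|u+v\|^2}=\sup_z\frac{\sqrt{1-z^2}}{1-cz}=\frac1{\sqrt{1-c_+^2}}.$$
For $c>0$, the last equality follows from $(1-cz)^2-(1-c^2)(1-z^2)=(c-z)^2$. For $c\le0$, let $z\to0$.

If $K=\sqrt{(1+c_+)/(1-c_+)}$, then $(K+1/K)/2=1/\sqrt{1-c_+^2}$. Taking the supremum over splits proves the first identity, and (3) gives the second. $\square$

### Proof of Corollary 4.2

Statements 1 and 2 are equivalent by Theorem 4.1. For statement 3, consider a finite subset as in the preceding proof. Case 1 is the case of affinely dependent features, and it gives $\beta=1$. This also proves the final assertion of the corollary.

In Case 2, $\kappa=1$ if and only if every split has $[u,v]\ge0$. This holds if and only if $[\mathbf 1_A,\mathbf 1_B]\ge0$ whenever $B\subseteq A$. Since $\mathbf 1_A=-\mathbf 1_{X\setminus A}$ modulo constants, an equivalent condition is $[\mathbf 1_{\{x\}},\mathbf 1_{\{y\}}]\le0$ for all $x\ne y$.

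The vector $\omega_{\mathbf 1_{\{x\}}}$ is the gradient of a barycentric coordinate, hence an inward normal of the facet opposite $h(x)$. Two inward normals have nonpositive inner product exactly when the dihedral angle of their facets is not obtuse. $\square$

### Proof of Theorem 4.3

The first inequality is immediate.

**Step 1: small values of $\Phi$.** Let $\Delta=\max_{f\in\mathcal F}\operatorname{osc}f>0$, attained as $f(x)-f(y)$. By (2), $\Phi(t)\le\Delta$. The measure $\min(1,t/\Delta)(\delta_x-\delta_y)$ shows that $\Phi^*(t)\ge\min(t,\Delta)$. This proves the claim when $\Phi(t)\le24t$, so assume $\Phi(t)>24t$.

**Step 2: duality.** Let $\|\cdot\|$ be the norm on $\operatorname{span}\mathcal F$ with unit ball $\mathcal F$. For $G\in C(X)$, define the seminorm
$$N(G)=\max\{\sigma(G):\sigma\in\mathcal M_1,\ \mathrm{IPM}(\sigma)\le t\}.$$
The function $(\sigma,u)\mapsto\sigma(G-u)+t\|u\|$ is continuous and affine in $\sigma$ on the weakly compact convex set $\mathcal M_1$. It is continuous and convex in $u$. Its infimum over $u$ is $\sigma(G)$ if $\mathrm{IPM}(\sigma)\le t$, and $-\infty$ otherwise. Sion's minimax theorem gives
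$$N(G)=\min_{u\in\operatorname{span}\mathcal F}\big\{\operatorname{osc}(G-u)+t\|u\|\big\}.\tag{7}$$
The minimum is attained because the closed balls of $\|\cdot\|$ are compact in $C(X)$.

**Step 3: a monotone perturbation.** By (1), $\Phi(t)=\sup N(\phi\circ f)$ over $f\in\mathcal F$ and $\phi$. Take $g=\phi\circ f$ with $L:=N(g)>24t$, and put
$$s=4t/L<1,\qquad G=f+sg.$$
Since $N(f)\le t$ and $N(sg)=4t$, we have $3t\le N(G)\le5t$. Let $\sigma$ attain $N(G)$. Then $s\,\sigma(g)=N(G)-\sigma(f)\ge2t$, so $\sigma(g)\ge L/2$.

The map $\chi=\mathrm{id}+s\phi$ is a bijection of $\mathbb R$ whose inverse is $(1-s)^{-1}$-Lipschitz, and $g=\phi\circ\chi^{-1}\circ G$. Thus (1) gives
$$W(G;\sigma)\ge(1-s)\,\sigma(g)\ge L/2-2t.$$

**Step 4: the optimal critic.** Let $u$ attain (7). Then $\operatorname{osc}(G-u)\le5t$ and $\|u\|\le5$. By (2), $W(u;\sigma)\ge L/2-7t>0$, so $u\ne0$. Moreover,
$$N(G)=\sigma(G-u)+\sigma(u)\le\operatorname{osc}(G-u)+t\|u\|=N(G),$$
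and the inequality holds term by term. Hence $\sigma(u)=t\|u\|$. It follows that $\mathrm{IPM}(\sigma)=t$ and that $u/\|u\|$ is optimal for $\sigma$. Therefore
$$\Phi^*(t)\ge\frac{L/2-7t}{5}\ge\frac L{24}.$$
Letting $L$ approach $\Phi(t)$ completes the proof. $\square$

### Proof of Corollary 4.4

An optimal critic with backflow $b$ has $W(f;\sigma)=\frac{1+b}{1-b}\,\mathrm{IPM}(\sigma)$. The first condition therefore says that $\Phi^*(t)/t$ is bounded. By Theorem 4.3, this is equivalent to boundedness of $\Phi(t)/t$, that is, to the existence of $K$ with
$$\sigma(\phi\circ f)\le K\,\mathrm{IPM}(\sigma)\qquad\text{for all }\sigma\in\mathcal M,\ f\in\mathcal F,\ \phi.$$
The set $K\mathcal F+\mathbb R$ is closed and convex, and a measure bounded above on it has total mass zero. By the Hahn–Banach theorem, the displayed condition is equivalent to $\phi\circ f\in K\mathcal F+\mathbb R$ for all $f$ and $\phi$. $\square$

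### Proof of Proposition 5.1

By Theorem 4.3, it suffices to prove the claim for $\Phi$.

**Step 1: reduction to dense features.** Suppose the functions $f_\omega+c$ are not dense in $C(X)$. Then some nonzero $\sigma\in\mathcal M_1$ has $\mathrm{FM}^*_h(\sigma)=0$.

If $M_h(\sigma)=0$, then (1) gives $\sigma(e^{f_\omega})=0$ for all $\omega\in\ell^p$, because the exponential is Lipschitz on bounded sets. These functions span a unital algebra, which separates points since $h$ is injective. The Stone–Weierstrass theorem would then give $\sigma=0$. Hence $\Phi(t)\ge M_h(\sigma)>0$ for all $t$, and the claim holds. We may now assume density.

**Step 2: a cube in a linear image of the features.** We use the stable value theorem (Hurewicz & Wallman, 1941, Theorem VI 2). It states that if $\dim X\ge m$, there are a continuous $F_0:X\to[0,1]^m$, a point $y$, and $\delta>0$ such that every continuous map $X\to[0,1]^m$ at uniform distance less than $\delta$ from $F_0$ takes the value $y$.

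The point $y$ is interior, as one sees by shrinking $F_0$ slightly toward the center. The conclusion therefore also holds for maps into $\mathbb R^m$, by composing with the nearest-point projection onto the cube. Applying it to translates, we find that every continuous $F:X\to\mathbb R^m$ within $\delta/2$ of $F_0$ has an image containing a ball around $y$.

By density, after dropping constants and rescaling, there are $\omega_1,\dots,\omega_m\in\ell^p$ such that the image of $F=(f_{\omega_1},\dots,f_{\omega_m})$ contains a translate $Q$ of $[0,1]^m$. Choose a probability measure $\lambda$ on $X$ for which $F_\sharp\lambda$ is Lebesgue measure on $Q$. To obtain one, lift finitely supported approximations of Lebesgue measure and take a weak limit point.

**Step 3: oscillations are visible to a slice.** For $k\in\{1,2,\dots\}^m$, put
$$e_k=\cos(2\pi\,k\cdot F),\qquad\sigma_k=e_k\lambda\in\mathcal M_1.$$
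The functions $\sqrt2\,e_k$ are orthonormal in $L^2(\lambda)$. With $B=\sum_i\|\omega_i\|_p$, we have $k\cdot F=f_\omega$ for some $\|\omega\|_p\le B\|k\|_\infty$. Hence
$$\tfrac12=\sigma_k(e_k)\le2\pi\,W(k\cdot F;\sigma_k)\le2\pi B\|k\|_\infty M_h(\sigma_k).\tag{8}$$

**Step 4: their feature means are summable.** The operator $g\mapsto(\sigma_k(g))_k$ has norm at most one from $L^1(\lambda)$ to $\ell^\infty$. By Bessel's inequality, the same holds from $L^2(\lambda)$ to $\ell^2$. By the Riesz–Thorin theorem, it holds from $L^q(\lambda)$ to $\ell^p$. Let $h_j$ be the coordinates of $h$. The triangle inequality in $\ell^{p/q}$ gives
$$\Big(\sum_k\mathrm{FM}^*_h(\sigma_k)^p\Big)^{q/p}\le\sum_j\Big(\sum_k|\sigma_k(h_j)|^p\Big)^{q/p}\le\int\|h\|_q^q\,d\lambda<\infty.\tag{9}$$

**Step 5: conclusion.** Fix $\eta>0$ and put $n=\lceil\eta\,t^{-p/m}\rceil$. For small $t$, we have $n\le2\eta\,t^{-p/m}$. Also, by (9), the sum of $\mathrm{FM}^*_h(\sigma_k)^p$ over $k\in\{n+1,\dots,2n\}^m$ is at most $\eta^m$ for small $t$. One of these $n^m$ indices then satisfies
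$$\mathrm{FM}^*_h(\sigma_k)^p\le(\eta/n)^m\le t^p.$$
By (8),
$$\Phi(t)\ge\frac1{8\pi Bn}\ge\frac{t^{p/m}}{16\pi B\eta}.$$
Since $\eta$ is arbitrary, the claim follows. $\square$

### Proof of Lemma 6.1

Constants $C$ below do not depend on the levels $i,j$. By maximality of $V_j$, the denominator defining $\varphi_{j,v}$ is at least one. By (4), at most $C$ of its terms are nonzero at any point. Each term is $2^j$-Lipschitz, so
$$\sum_{v\in V_j}|\varphi_{j,v}(x)-\varphi_{j,v}(y)|\le C2^j\rho(x,y).$$
The product $\varphi_{j,v}\varphi_{j+1,w}$ vanishes identically unless $e=(v,w)\in E_j$. Denote it by $\psi_e$. It vanishes outside the ball of radius $2^{-j}$ about $w$, and
$$\sum_{e\in E_j}\psi_e=1,\qquad\sum_{e\in E_j}|\psi_e(x)-\psi_e(y)|\le C\min\{1,2^j\rho(x,y)\}.\tag{10}$$
Level $j$ of $h$ has $\ell^1$ norm $2^{-\alpha j}$, so $h$ is continuous into $\ell^1$. If $\rho(x,y)>2^{1-j}$, the level-$j$ parts of $h(x)$ and $h(y)$ have disjoint supports. Thus $h$ is injective.

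**Claim 1.** Put $P_jg=\sum_{v\in V_j}g(v)\varphi_{j,v}$. Then
$$\sum_{e\in E_j}\nabla g(e)\,h_e=P_{j+1}g-P_jg.$$
Sum over $j$, using $P_0g=g(v_0)$ and the uniform convergence $P_jg\to g$.

**Claim 2.** The block of $\omega\mapsto\nabla f_\omega$ from level $i$ to level $j$ is the matrix
$$A_{ji}(e,e')=2^{\alpha(j-i)}\big(\psi_{e'}(w)-\psi_{e'}(v)\big),\qquad e=(v,w)\in E_j,\ e'\in E_i.$$
Put $a_{ji}=2^{\alpha(j-i)}\min\{1,2^{i-j}\}$. By (10), every absolute row sum is at most $Ca_{ji}$, and hence so is every entry in absolute value.

A nonzero entry in column $e'$ requires an endpoint of $e$ to lie in a fixed ball of radius $2^{-i}$. By (4), each vertex lies on at most $C$ edges of $E_j$, and the ball contains at most $C\max\{1,2^{\gamma(j-i)}\}$ points of $V_j\cup V_{j+1}$. Every absolute column sum is therefore at most $Ca_{ji}\max\{1,2^{\gamma(j-i)}\}$.

Schur's test bounds the $\ell^r$ operator norm by $(\text{row bound})^{1-1/r}(\text{column bound})^{1/r}$. This gives
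$$\|A_{ji}\|_{r\to r}\le C2^{-\eta|i-j|},\qquad\eta=\min\{\alpha,\ 1-\alpha-\gamma/r\}>0.$$
Young's convolution inequality over the levels proves the claim. $\square$

### Proof of Proposition 6.2

Let $r=p/\tau$, with conjugate exponent $r'$. If $\|\omega\|_p\le1$, then $\|\omega\|_r\le1$, and Lemma 6.1 gives
$$\|\nabla(\phi\circ f_\omega)\|_r\le\|\nabla f_\omega\|_r\le C.$$
Since $1/r'=(1-\tau)+\tau/q$, the same lemma and Hölder's inequality give
$$\sigma(\phi\circ f_\omega)=\langle\nabla(\phi\circ f_\omega),d_h(\sigma)\rangle\le C\|d_h(\sigma)\|_{r'}\le C\|d_h(\sigma)\|_1^{1-\tau}\,\mathrm{FM}^*_h(\sigma)^\tau .$$
On $\mathcal M_1$ we have $\|d_h(\sigma)\|_1\le2/(1-2^{-\alpha})$. This proves the first assertion.

Now let $p=r=2$ and $\dim X\le1$. Let $\Pi$ be the orthogonal projection onto the closure of
$$\Gamma=\{\nabla g:g\in C(X),\ \nabla g\in\ell^2\},$$
and put $\tilde h=\Pi h$. For $\nabla g\in\Gamma$, Lemma 6.1 gives $\langle\nabla g,\tilde h\rangle=g-g(v_0)$. This applies to each coordinate $g=h_e$, so $\tilde h$ is injective. If $\nabla g\in\Gamma$, then $\nabla(\phi\circ g)\in\Gamma$ as well, and
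$$\sigma(\phi\circ g)=\langle\nabla(\phi\circ g),d_{\tilde h}(\sigma)\rangle\le\|\nabla g\|_2\,\mathrm{FM}^*_{\tilde h}(\sigma).$$
Thus $W(\langle\omega,\tilde h\rangle;\sigma)\le\|\omega\|_2\,\mathrm{FM}^*_{\tilde h}(\sigma)$ for $\omega\in\Gamma$. The inequality extends to the closure of $\Gamma$ by (2). It then holds for all $\omega$, because $\langle\omega,\tilde h\rangle=\langle\Pi\omega,\tilde h\rangle$. Hence $M_{\tilde h}=\mathrm{FM}^*_{\tilde h}$. $\square$

### Proof of Theorem 5.2 and Corollary 5.3

(Dimension) implies (All slices) by Proposition 6.2. (All slices) implies (Optimal slice) because $S_h\le M_h$.

Assume (Optimal slice), so that $\Phi^*(t)\le Ct^\tau$. If $\tau\dim X\ge p$, there is an integer $1\le m\le\dim X$ with $\tau\ge p/m$. Then $\Phi^*(t)/t^{p/m}$ is bounded for $t\le1$, which contradicts Proposition 5.1. This proves the theorem.

The first two assertions of the corollary follow from the case $\tau=1$ and (3). The third follows from the second part of Proposition 6.2. $\square$

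### Proof of Proposition 7.1

Assume $s\|g\|_\infty\le1/2$. The objective is $J(f)=\int\Lambda_x(f(x))\,d\mu_0(x)$, where
$$\Lambda_x(z)=\log\varsigma(z)+(1-sg(x))\log\varsigma(-z).$$
The pointwise maximizer is $z_s=-\log(1-sg)=sg+O(s^2)$. Fix a bounded interval containing all values of the functions $z_s$ and of the members of $\mathcal F$. On this interval, $\Lambda_x''(z)=-(2-sg(x))\varsigma(z)\varsigma(-z)$ lies between two negative constants independent of $x$ and $s$. With norms in $L^2(\mu_0)$, Taylor's theorem gives
$$c\|f-z_s\|^2\le J(z_s)-J(f)\le C\|f-z_s\|^2\qquad(f\in\mathcal F).$$
Hence $\|f_s-z_s\|\le\sqrt{C/c}\,\operatorname{dist}(z_s,\mathcal F)$.

For each $u\in\operatorname{span}\mathcal F$, we have $su\in\mathcal F$ for small $s$. By density of the span, $\operatorname{dist}(z_s,\mathcal F)=o(s)$. Therefore $f_s/s\to g$ in $L^2(\mu_0)$.

Put $\sigma=g\mu_0$. Since $T^\pm(f;\sigma)=\frac12(W(f;\sigma)\pm\sigma(f))$, (2) gives $T^\pm(f_s/s;\sigma)\to T^\pm(g;\sigma)$. For $\xi\ge0$ we have $\sigma\{g>\xi\}\ge0$. For $\xi<0$ we have $\sigma\{g>\xi\}=-\sigma\{g\le\xi\}\ge0$. Thus $T^-(g;\sigma)=0$ and $T^+(g;\sigma)=\|g\|^2>0$. Backflow is invariant under positive scaling of $f$ and of $\sigma$, so the claim follows. $\square$

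## Appendix B: Related Work

### B.1 Literature on Separability

Separability, direction optimality, FM\*, and max-ASW are due to Takida et al. (2024). The proof of their Lemma 4.3 shows that $S_h=\mathrm{FM}_h^*$ for a separable pair. The example in Sec. 4.1 shows that equality with $M_h$ can fail for such a pair, and Corollary 4.2 shows that it does hold under uniform separability.

Bounding $T^-/T^+$ for a given pair is almost stochastic dominance (Leshno & Levy, 2002; see also Müller & Wiesel, 2026). The equivalence between contractivity of a quadratic form and nonpositivity of its off-diagonal entries goes back to Beurling & Deny (1958). Its geometric form for simplices is due to Fiedler (2011). The energy $\|\nabla g\|_2^2$ in Proposition 6.2 follows the pattern of resistance forms (Kigami, 2001). These classical ideas concern the case $\kappa=1$, whereas Theorems 4.1 and 4.3 cover arbitrary backflow. The two-dimensional calculation in Theorem 4.1 is the one familiar from the Kantorovich and Wielandt inequalities, and (7) is the usual duality for $K$-functionals.

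### B.2 Literature on Kernel and Sliced Distances

The closest impossibility result is that of Vayer & Gribonval (2023). For a bounded kernel on a Euclidean $d$-ball, they show that $W_1\le C\,\mathrm{MMD}^\tau$ forces $\tau\le2/d$. Their proof uses the slow convergence of empirical measures in $W_1$. It does not apply to $M_h$, whose empirical rate is $n^{-1/2}$, like that of the MMD (Wang et al., 2025). Theorem 5.2 establishes the threshold $2/d$ for a single slice, excludes the endpoint, and proves sharpness on every compact metrizable space.

Domingo-Enrich & Mroueh (2021) compare particular neural and kernel distances with Euclidean sliced distances. Pegoraro (2026) proves inverse bounds for Fourier kernel families. Niles-Weed & Shkrob (2026) and Zighem (2026) determine exponents between Euclidean sliced and unsliced Wasserstein distances. Here both distances are generated by the same arbitrary feature map. The use of many orthogonal ridge functions in Proposition 5.1 follows an idea in Barron's (1993) lower bound for approximation by a fixed basis.

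### B.3 Limitations

**Scope.** The results are worst-case statements about a fixed feature map or a convex critic class. They do not prevent a retrained network from being separable for the particular pair at hand, and they make no claim about training dynamics or sample quality. The feature maps in Sec. 6 have infinitely many coordinates, and their constants depend on $X$, $p$, and $\tau$.

**Open cases.** We do not treat $p<2$. For $p>2$ and $\dim X<p$, we prove that $\beta<1$ is attainable, but we do not determine the infimum of $\beta$. We have not optimized the constant $24$.
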